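# Learning Partially Invariant Features via Ties: A Sharp Threshold on the Number of Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Under concept drift, the weight of a useful feature may be constant within groups of environments but differ between groups. Choraria, Ferwana, Mani and Varshney (2023) recover such a feature by running Invariant Risk Minimization (IRM) on one group, selected by an oracle. The oracle accepts an exponentially small fraction of environments, and the success guarantee decays geometrically in the size of the group. We determine how many environments their model requires, including the leading constant. Suppose the observations have dimension $d$, the weight of interest takes $k$ values, and the spurious features are in general position. Recovery from $N$ environments then has a sharp threshold at $N-k+k(1-1/k)^N\approx d$. Above it, an estimator with no oracle fails with exponentially small probability. Below it, every learner fails, even if told the true groups. The threshold is asymptotic to $d$ for $k\ll d$ and to $\sqrt{2kd}$ for $k\gg d$.

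## 1 Introduction

A predictor trained on pooled data can rely on correlations that do not persist at test time. IRM (Arjovsky et al. 2019) guards against this by seeking a representation whose optimal linear head is the same in every training environment. When causal weights drift, this requirement also removes informative features.

Choraria et al. (2023) introduced *partial invariance* to retain them. In their model each environment draws its weights from finite sets, and the feature of interest has the smallest nontrivial set, of size $k$. Their method, P-IRM, keeps the environments that an oracle declares close to a reference environment. Their Theorem 2, which extends their Theorem 1 to scrambled observations, uses

$$N>\gamma^{-1}(d-r+d/r)\log(1/\epsilon)$$

environments. Here $r$ is the rank of the representation and $\gamma$ estimates the acceptance probability of the oracle. If $m$ environments are kept, recovery is guaranteed with probability $(p/(p+1))^m$, for a parameter $p$ of the model.

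A better oracle alone does not give the optimal answer. We show that a learner that sees exactly the environments sharing the reference weight needs about $kd$ environments in total. The remaining environments are informative too, because any two with a common weight impose a linear constraint on the representation. We call such a coincidence a *tie*, and we select the representation with the most ties.

With $D=d+\log(1/\epsilon)$, this estimator succeeds with probability $1-\epsilon$ from $O(D+\sqrt{kD})$ environments. It needs no oracle, no sufficiency assumption and no knowledge of $k$. We prove that this order is optimal, and that the leading constant is optimal as $d\to\infty$, uniformly in $k$. For fixed $k$ we also give a polynomial-time method that uses more environments.

Section 2 reviews earlier work, Section 3 states the results and Section 4 discusses their limits. Proofs are in the Appendix.

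## 2 Related Work

Most bounds on the number of environments assume a mechanism common to all of them. Arjovsky et al. (2019) and Rosenfeld, Ravikumar and Risteski (2021) give bounds for IRM that are linear in the dimension. Logarithmically many environments (Chen et al. 2021), or a constant number (Wang et al. 2022; Gu, Liao and Cai 2026), suffice when the feature distribution changes suitably. Under concept drift that distribution need not change at all. Theorem 2(c) below applies to any of these methods combined with a perfect oracle.

Other work allows the mechanism to vary. Peters, Bühlmann and Meinshausen (2016) permit changes in a few unknown environments. Lazzaretto, Peters and Pfister (2024) isolate the constant component of a time-varying regression. Goddard and Xiang (2026) study a different notion of partial invariance that uses unlabeled test data. We know of no later improvement of the bound of Choraria et al. in their model.

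Our estimator compares feature–label covariances, as do Huh and Baidya (2022). Searching a random subspace for a structured vector is familiar from Odlyzko (1988) and Spielman, Wang and Wright (2012). Related recovery results assume a known alphabet (Behr and Munk 2017), or lattice structure with a Gaussian complement (Zadik et al. 2022; Diakonikolas and Kane 2022). Our weight sets are unknown and arbitrary.

The proof follows the counting approach to inverse Littlewood–Offord theory (Ferber et al. 2019). It also borrows from incidence geometry the idea of cutting a point set into cells, few of which meet a given hyperplane (Elekes and Tóth 2005; Solymosi and Tardos 2007).

## 3 Theory

**Notation:** The training environments are $e=1,\dots,N$. The number of *ties* in a list is its length minus its number of distinct entries. The expected number of ties among $N$ uniform draws from $k$ values is

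$$\tau(N,k)=N-k+k(1-1/k)^N .$$

### 3.1 Invariant Risk Minimization

Let $R^e$ be the squared risk in environment $e$. Linear IRM on a set $\mathcal E$ of environments solves

$$\min_{\Phi,w}\sum_{e\in\mathcal E}R^e(w\circ\Phi)\quad\text{s.t.}\quad w\in\arg\min_{\tilde w}R^e(\tilde w\circ\Phi)\ \text{ for all } e\in\mathcal E.$$

P-IRM takes $\mathcal E$ to be a single group around the reference environment. Like Choraria et al., we work with population moments.

**Example 1.** Four features are mixed invertibly, and the first has a constant weight. Environments 1 and 2 share a weight for the second feature, and so do environments 3 and 4. Each pair gives a difference of feature–label covariance vectors, and the map that reads the first two features annihilates both differences. If the differences are linearly independent, they determine that map up to a change of basis. None of the four environments needs to share the reference weight.

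### 3.2 Model

We use the model of Choraria et al., with the feature of interest numbered 2. The causal features $X^e=(x_1,\dots,x_c)$ are centered with identity covariance, and

$$y^e=\langle W^e,X^e\rangle+\xi^e,\qquad \mathbb E[X^e\xi^e]=0 .$$

The weights $w_j^e$ are independent and uniform on finite sets $A_j\subset\mathbb R$. For some $\alpha>1$,

$$A_1=\{w_1\},\qquad |A_2|=k\ge2,\qquad |A_j|>\alpha k\quad(j\ge3).$$

Spurious features $X'^e\in\mathbb R^q$ may be correlated with $X^e$ and $\xi^e$. The learner observes $\tilde X^e=S(X^e,X'^e)\in\mathbb R^d$ for an unknown matrix $S$. After dropping redundant coordinates, $S$ has rank $d$. It need not be injective, but some $\Phi^*\in\mathbb R^{2\times d}$ satisfies $\Phi^*S(X,X')=(x_1,x_2)$ identically.

The learner also observes a fixed reference environment, with weights $W^{ref}\in\prod_jA_j$. The target is

$$f^*=w_1x_1+w_2^{ref}x_2 .$$

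P-IRM keeps the environments with $\|W^e-W^{ref}\|_0\le\delta$, where $\delta<(c-2)/2$. Both of its limitations belong to the method, and a sharper analysis would not remove them.

**Lemma 1.**

(a) *With $\rho=1/(\alpha k)$, an environment is kept with probability at most $(4\rho(1-\rho))^{(c-2)/2}$.*

(b) *If $\delta\ge1$ and $w_2^{ref}\ne0$, the probability that P-IRM returns $f^*$ tends to zero as $N\to\infty$.*

**Remark 1:** The formula for $\gamma$ printed by Choraria et al. can exceed the bound in (a), because it uses $1/(\alpha k)$ as the probability that a weight changes. Even as printed, it gives $1/\gamma\ge k\sqrt{2(c-2)}$.

### 3.3 Partitioning by Ties

Put $V^e=\mathbb E[X'^ey^e]$ and $Z^e=\mathbb E[\tilde X^ey^e]=S(W^e,V^e)$. Let $t(\Phi)$ be the number of ties in $\Phi Z^1,\dots,\Phi Z^N$, and define $t(u)$ likewise for $u\in\mathbb R^d$. Our estimator chooses

$$\hat\Phi\in\arg\max\{t(\Phi):\Phi\in\mathbb R^{2\times d},\ \operatorname{rank}\Phi=2\}. \tag{1}$$

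It then fits $\hat f$ by least squares on $\hat\Phi\tilde X$ in the reference environment.

Suppose $\Phi\tilde X^e$ has the same nonsingular second-moment matrix in all environments, as $\Phi^*\tilde X^e$ does. Two environments then tie exactly when their optimal heads agree. For such representations, (1) minimizes the number of groups needed to satisfy the IRM constraint within each group.

A spurious feature could imitate $x_2$, so some diversity condition is needed. Write $S^\top u=(a,a')\in\mathbb R^c\times\mathbb R^q$, and call $u$ *spurious* if $a'\neq0$.

**Assumption 1 (General position).** Almost surely, every spurious $u$ has $t(u)\le d-2$.

**Lemma 2.** *For any fixed weights, this inequality holds for all spurious $u$, for Lebesgue-almost every $(V^1,\dots,V^N)$.*

The spurious covariances may therefore be chosen adversarially after the weights are drawn, provided they avoid a null set. For $q=0$ the assumption is empty.

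**Remark 2:** Assumption 1 takes the place of the linear general position assumed by Choraria et al., and we do not claim that either implies the other. Their condition of degree $r$ requires the vectors $\mathbb E[\tilde X^e\tilde X^{e\top}]u-\mathbb E[\tilde X^e(y^e-f^*)]$ in the reference group to span more than $d-r$ dimensions, for every $u\ne0$. If $u$ reads a feature $x_j$ with $j\ge3$, then $\Phi^*$ annihilates all these vectors. So their condition fails for $r\le2$ whenever $S$ is invertible and $c\ge3$. Our results cover this case.

**Theorem 1.** *For every $\alpha>1$ and $\eta\in(0,1]$ there is a constant $C=C(\alpha,\eta)$ with the following property. If Assumption 1 holds, $\epsilon\in(0,1)$, and*

$$\tau(N,k)\ \ge\ \max\{(1+\eta)d,\ C\log(2/\epsilon)\},$$

*then with probability at least $1-\epsilon$ every maximizer in (1) has the same row space as $\Phi^*$, and $\hat f=f^*$.*

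In words, slightly more than one tie per dimension suffices, although the learner is not told which environments tie. The bound does not depend on $c$, on $q$, or on the elements of the weight sets.

The main difficulty is that there are $k^{\Theta(d)}$ candidate partitions near the threshold, and a direct union bound over them loses a factor $\log k$. We avoid this loss by showing that few directions are likely to produce ties.

For the converse, a *learner* is any randomized rule that knows $d,k,\alpha$. It receives the exact law of $(\tilde X^e,y^e)$ in the training and reference environments, and all the distances $\|W^e-W^{ref}\|_0$. An *instance* is a model as above that satisfies Assumption 1.

**Theorem 2.** *Let $d\ge3$, $\epsilon\le1/4$ and $D=d+\log(1/\epsilon)$.*

(a) *A learner that returns $f^*$ with probability at least $1-\epsilon$ on every instance needs $N\ge c_\alpha(D+\sqrt{kD})$, where $c_\alpha>0$ depends only on $\alpha$.*

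(b) *For every $\eta\in(0,1)$ there are $\theta>0$ and $d_0$ such that the following holds. If $d\ge d_0$ and $\tau(N,k)\le(1-\eta)d$, every learner has an instance on which*

$$\Pr\big(\|\hat f-f^*\|_{L^2}\le\theta|w_2^{ref}|\big)\le\eta .$$

*This remains true if the learner is told which environments share a value of $w_2$.*

(c) *A learner as in (a) that sees only the environments with $w_2^e=w_2^{ref}$ needs $N\ge(1-\epsilon)k(d-2)$.*

Let $N^*$ be the least $N$ for which some learner returns $f^*$ with probability at least $1-\epsilon$ on every instance.

**Corollary 1.** *For fixed $\alpha$, and all $d\ge3$ and $\epsilon\le1/4$, we have $N^*=\Theta(D+\sqrt{kD})$. If $\epsilon$ is also fixed and $d\to\infty$, then uniformly in $k$,*

$$N^*=(1+o(1))\min\{N:\tau(N,k)\ge d\}.$$

*In particular, $N^*\sim d$ if $k/d\to0$, and $N^*\sim\sqrt{2kd}$ if $k/d\to\infty$. Estimator (1) attains these bounds.*

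To first order, then, the oracle does not reduce the number of environments needed in the worst case.

### 3.4 Computing the Representation

Problem (1) can be solved with $N^{O(d)}$ arithmetic operations, by enumerating sets of at most $d-2$ differences $Z^e-Z^{e'}$. For fixed $k$, the polynomial-fitting idea of Vidal, Ma and Sastry (2005) gives a polynomial-time alternative.

**Proposition 1.** *Suppose the pairs $(W^e,V^e)$ are i.i.d. and $V^e$ has a density given $W^e$. Let $\mathcal P$ be the space of polynomials of degree at most $k$ that vanish at $Z^1,\dots,Z^N$. If*

$$N\ge C_\alpha k\Big(\tbinom{d+k}{k}+\log(1/\epsilon)\Big),$$

*then with probability at least $1-\epsilon$ the set $\{\nabla P(Z^1):P\in\mathcal P\}$ is the row space of $\Phi^*$.*

## 4 Discussion

The number of environments needed for partial invariance is governed by the total number of ties across all groups. Using every group makes the oracle unnecessary, and it reduces the dependence on $k$ from linear to a square root.

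Our results are theoretical, and they rely on exact moments. With finite samples, ties become approximate, and guarantees will need separation conditions on the weights. The estimator that attains the threshold takes exponential time. We do not know whether a polynomial-time method can attain it.

## Appendix: Proofs

Put $K=\lfloor\alpha k\rfloor+1$. Besides standard inequalities, we use two published facts.

**Fact A** (Kesten 1969; see also Postnikova and Yudin 1979). Suppose $n$ independent, finitely supported real variables have all atoms at most $1/k\le1/2$. Then their sum has all atoms at most $C_0/(k\sqrt n)$, where $C_0$ is absolute.

**Fact B** (Vatutin and Mikhailov 1982). When $N$ balls fall independently and uniformly into $k$ cells, the generating polynomial of the number of empty cells has only real roots.

The number of ties is $N-k$ plus the number of empty cells. By Fact B, it is distributed as a sum of independent Bernoulli variables.

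We also have

$$\tau(N,k)=\sum_{j=0}^{N-1}\big(1-(1-1/k)^j\big)\ \ge\ \frac{N\min(N,k)}{8k}\qquad(N\ge2), \tag{2}$$

because the $j$th term is at least $\frac12\min(1,j/k)\ge\frac{j}{2N}\min(1,N/k)$.

### A.1 Proof of Lemma 1

(a) More than half of the $c-2$ weights with $j\ge3$ must equal their reference values. Each does so independently, with probability below $\rho<1/2$. The Chernoff bound gives the claim.

(b) Rescaling the head shows that an IRM-feasible predictor $f$ has $\mathbb E[(y^e-f)f]=0$ in every kept environment. But

$$\mathbb E[(y^e-f^*)f^*]=w_2^{ref}(w_2^e-w_2^{ref}).$$

An environment whose weights differ from the reference only in coordinate 2 is kept, and it makes $f^*$ infeasible. Each draw is of this kind with a fixed positive probability. ∎

### A.2 Proof of Lemma 2

It suffices to prove that the conclusion holds almost surely when the $V^e$ are independent standard Gaussian vectors.

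If $t(u)\ge d-1$, then $\langle u,Z^e\rangle$ is constant on the cells of a partition of the environments into $N-d+1$ cells. Fix such a partition, choose a root in each cell, and condition on the roots. Reveal the other $d-1$ environments one at a time. Each imposes the equation $\langle u,Z^e-Z^{\mathrm{root}(e)}\rangle=0$.

If the current solution space contains a spurious vector, that vector almost surely violates the next equation, so the dimension drops. Hence, if a spurious vector survives to the end, the final dimension is at most one. But the first row of $\Phi^*$ also survives, and it is nonzero and not spurious. This is a contradiction. There are finitely many partitions, so the lemma follows. ∎

### A.3 Proof of Theorem 1

Write $\tau=\tau(N,k)$ and $t^*=t(\Phi^*)$. Thus $t^*$ is the number of ties among the $w_2^e$. We first choose a number $T$ that separates $t^*$ from the ties of any one competing direction.

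**Lemma 3.** *There are $\kappa,\Gamma,\tau_0>0$, depending only on $\alpha$ and $\eta$, such that for $\tau\ge\tau_0$ some integer $T\in[(1-\eta/4)\tau,\tau]$ has the following properties.*

1. *$\Pr(t^*<T)\le\exp(-\kappa\tau)$.*
2. *If $m\le\kappa\tau$, then $N-m$ independent variables with atoms at most $1/K$ take at most $N-T$ distinct values with probability at most $\exp(-\kappa\tau)$.*
3. *There are at most $(\Gamma k)^T$ partitions of $N$ items into $N-T$ cells.*

*Proof.* Choose $R\ge4/\eta$ with $(3R)^{1/R}\le\alpha^{1/4}$.

Suppose first that $N>Rk$, and take $T=N-k$. Then $t^*\ge T$ always, and $(1-1/R)\tau\le T\le\tau$. For property 2, take $\kappa\le1/4$. At least $N-m-k\ge N/2$ of the variables must each repeat one of at most $k$ earlier values. This has probability at most

$$\binom Nk(k/K)^{N/2}\le(3R)^{N/R}\alpha^{-N/2}\le\alpha^{-N/4}.$$

Now suppose $N\le Rk$. For $j<N$, the number $z=(1-1/k)^j$ lies in $[4^{-R},1]$, and $(1-1/K)^j\ge z^{1/\alpha}$. The ratio $(1-z^{1/\alpha})/(1-z)$ extends continuously to this interval and is below one throughout. By (2), there is $\sigma=\sigma(\alpha,\eta)\in(0,\eta/8]$ with $\tau(N,K)\le(1-4\sigma)\tau$.

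Take $T=\lceil(1-\sigma)\tau\rceil$. Property 1 follows from Fact B and the Chernoff bound.

For property 2, take $\kappa\le\sigma$, so that the event requires at least $(1-2\sigma)\tau$ ties. After $j$ distinct values have appeared, the next variable ties with probability at most $j/K$. We can therefore couple the variables with uniform draws from $K$ values so that they always have at least as many distinct values. Their ties are then dominated by a Bernoulli sum of mean $\tau(N,K)\le(1-4\sigma)\tau$, and Bernstein's inequality applies.

For property 3, note that $N-T\le R\min(N,k)$ in both cases. A partition is specified by the $T$ items that are not least in their cells, together with their cells. By (2), the number of partitions is at most

$$\binom NT(N-T)^T\le\Big(\frac{3RN\min(N,k)}{T}\Big)^T\le(48Rk)^T.\qquad∎$$

The next two lemmas concern a product $G$ of $n$ finite sets $A_j\subset\mathbb R$, each of size at least $k$. Let $W$ be uniform on $G$, and let $a\in(\mathbb R\setminus\{0\})^n$.

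For each positive integer $B\le k$, fix a division of every $A_j$ into consecutive intervals containing between $B$ and $2B$ elements. Let $J$ be a set of coordinates. The *box* of $x\in G$ along $J$ at scale $B$ consists of the points that agree with $x$ outside $J$ and lie in the same intervals as $x$ on $J$. Call $x$ *isolated* if no other point $x'$ of this box has $\langle a,x'\rangle=\langle a,x\rangle$.

**Lemma 4.** *For every real $h$,*

$$\Pr\big(\langle a,W\rangle=h,\ W\text{ is isolated along }J\text{ at scale }B\big)\le\frac{|J|}{kB^{|J|-1}} .$$

*Proof.* Fix the coordinates outside $J$. Number the intervals of $A_j$ in the order in which $a_jx_j$ increases, so that boxes are indexed by integer vectors.

Adding a positive multiple of $(1,\dots,1)$ to the index gives a box on which every value of $\langle a,\cdot\rangle$ is strictly larger. So the level set $\langle a,\cdot\rangle=h$ meets at most one box on each diagonal. It has at most one isolated point in that box.

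Each diagonal starts at an index with some entry equal to 1. There are therefore at most $\sum_{j\in J}\prod_{l\in J\setminus\{j\}}(|A_l|/B)$ diagonals. Dividing by $\prod_{l\in J}|A_l|$ gives the bound. ∎

A point that is not isolated yields a linear relation on $a$, taken from a short list. This gives a covering bound whose right-hand side does not depend on $k$.

**Lemma 5.** *For every $\zeta\in(0,1)$ there is $C_\zeta\ge1$ such that the following holds for all $L\ge\max(2,n^{1/3})$. The pairs $(a,x)$ can be labeled light or heavy, invariantly under scaling of $a$, so that:*

1. *For all $a$ and $h$, $\Pr(\langle a,W\rangle=h,\ (a,W)\text{ is light})\le1/(kL)$.*
2. *For each $x$, the vectors $a$ with $(a,x)$ heavy are covered by a finite family $\mathcal F_L(x)$ of nonzero subspaces, with*

$$\sum_{F\in\mathcal F_L(x)}(kL)^{\dim F-1}\le C_\zeta^{\,n}L^{(1+\zeta)n+C_\zeta}. \tag{3}$$

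*Proof.* Choose an integer $s\ge2$ with $s/(s-1)\le1+\zeta/2$. Put $\beta=\zeta/32$ and $b=\lceil s/\beta\rceil$. Let $B$ be the least positive integer with $B^{s-1}\ge2s\binom bsL/\beta$, so that $B=O_\zeta(L^{1/(s-1)})$. Put $B'=\lceil4nL\rceil\le5L^4$.

If $k<B$, label every pair heavy and use the single subspace $\mathbb R^n$. Then (3) holds because $(kL)^{n-1}\le(BL)^n$.

Suppose $k\ge B$. Split the coordinates into $\lfloor n/b\rfloor$ blocks of size $b$ and a remainder. Call a block *bad* if $x$ is isolated at scale $B$ along one of its $s$-element subsets. Label $(a,x)$ light if either of the following holds:

- more than $\beta n/b$ blocks are bad;
- $k\ge B'$, and $x$ is isolated at scale $B'$ along $\{1,j\}$ for some $j\ne1$.

By Lemma 4, the event that $\langle a,W\rangle=h$ and a given block is bad has probability at most $\beta/(2kL)$. By Markov's inequality, the first condition contributes at most $1/(2kL)$. The second contributes at most $2n/(kB')\le1/(2kL)$. This proves property 1.

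Now let $(a,x)$ be heavy, and consider a block that is not bad. Each of its $s$-element subsets supports a nonzero vector $x'-x$ orthogonal to $a$. These vectors come from a list of size at most $\binom bs(2B)^s$ that does not depend on $a$.

They span at least $b-s+1$ dimensions. Otherwise, completing a basis of their span with coordinate vectors would give $s$ coordinates that support no nonzero vector of the span.

Specify the bad blocks, and $b-s+1$ independent listed vectors in each other block. This places $a$ in one of at most

$$\Big(2\tbinom bs(2B)^s\Big)^n\le\big(O_\zeta(1)\,L^{1+\zeta/2}\big)^n$$

subspaces, each of dimension at most $f=2\beta n+b$.

If $k<B'$, each such subspace contributes at most $(5L^5)^f$ to the sum in (3).

If $k\ge B'$, normalize $a_1=1$. Since $x$ is not isolated along $\{1,j\}$, each $a_j$ belongs to a list of at most $(2B')^2\le100L^8$ numbers that does not depend on $a$. A vector in a subspace of dimension at most $f$ is determined by a fixed set of at most $f$ coordinates. So we can replace each subspace by at most $(100L^8)^f$ lines.

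In both cases the sum is at most $(O_\zeta(1)L^{1+\zeta/2})^n(100L^8)^{2\beta n+b}$. Since $16\beta=\zeta/2$, this proves (3). ∎

We now prove the theorem. All constants depend only on $\alpha$ and $\eta$, and by the choice of $C$ we may assume that $\tau$ is large. Take $T$ from Lemma 3 and $\zeta=\eta/4$. Then $T\ge(1+\eta/2)d$, and so

$$T-(1+\zeta)d-C_\zeta\ \ge\ \eta T/6-C_\zeta\ \ge\ \eta T/12. \tag{4}$$

**Step 1: reduction.** Let

$$U=\{a\in\mathbb R^c:\ a_1=0,\ (a,0)\text{ lies in the row space of }S\}.$$

Call $a\in U$ a *competitor* if $a_j\neq0$ for some $j\ge3$ and the list $(\langle a,W^e\rangle)_e$ has at least $T$ ties.

Suppose that $t^*\ge T$ and there is no competitor. Every $u$ outside the row space of $\Phi^*$ then has $t(u)<T$. For spurious $u$ this follows from Assumption 1. For the others it follows because changing $a_1$ does not affect ties.

Since $t(\Phi)\le t(u)$ for each $u$ in the row space of $\Phi$, every maximizer in (1) has the row space of $\Phi^*$. Least squares on $(x_1,x_2)$ in the reference environment returns $f^*$. It remains to bound the probability that a competitor exists.

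Choose a set $I$ of $\dim U\le d$ coordinates such that restriction is an isomorphism $U\to\mathbb R^I$. We identify these two spaces and measure supports within $I$.

If a competitor exists, its values are constant on the cells of some partition $\Pi$ with $N-T$ cells. The vectors of $U$ with this property form a subspace, and every subspace is spanned by its nonzero vectors of minimal support. So one of these minimal vectors is a competitor. Call it $a$, let $J$ be its support, and put $n=|J|$. Minimality gives:

$$\text{the vectors supported in }J\text{ whose values are constant on the cells of }\Pi\text{ form the line }\mathbb Ra. \tag{5}$$

We apply Lemma 5 and Fact A to $a_J$ and $W_J$. Their bounds also hold for the full sum $\langle a,W\rangle$, by conditioning on the weights outside $J$.

Let $\Lambda\ge2$ be a constant to be chosen. Define

$$L_\ell=2^\ell\max(\Lambda,n^{1/3})\quad(\ell\ge0),\qquad n_0=\lceil\max(\Lambda^3,C_0^6)\rceil .$$

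Call an environment *active* if its cell is not a singleton. There are at most $2T$ active environments.

Let $\ell$ be the least index for which $(a_J,W_J^{e_0})$ is heavy at level $L_\ell$ for some active $e_0$. Such an index exists, because property 1 of Lemma 5 forces all pairs to be heavy once $kL>|G|$. With $L=L_\ell$, the vector $a$ lies in some $F\in\mathcal F_L(W_J^{e_0})$.

**Step 2: the case $\ell\ge1$ or $n\ge n_0$.** Fix $\Pi,J,\ell,e_0$. Choose a root in each cell, with $e_0$ among the roots, and condition on the weights of the roots. This fixes the family $\mathcal F_L(W_J^{e_0})$. Fix a member $F$ of dimension $f$.

The other $T$ environments impose the equations $\langle a,W^e-W^{\mathrm{root}(e)}\rangle=0$. By (5), some $f-1$ of these equations determine the line $\mathbb Ra$ within $F$. There are at most $2^T$ ways to choose them. Condition on the chosen environments, which fixes the line.

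Each of the remaining $T-f+1$ environments independently meets its requirements with probability at most $2/(kL)$:

- If $\ell\ge1$, it must satisfy its equation and be light at level $L/2$, so Lemma 5 applies.
- If $\ell=0$ and $n\ge n_0$, Fact A gives $C_0/(k\sqrt n)\le1/(kn^{1/3})=1/(kL)$.

The probability for this $F$ is therefore at most $4^T(kL)^{-T}(kL)^{f-1}$.

Sum over $F$ using (3), and then over the $(\Gamma k)^T$ partitions. The powers of $k$ cancel. Next sum over the $2^d$ supports and the $2T$ choices of $e_0$. By (4), and since $d\le T$ and $L\ge2^\ell\Lambda$, the total for index $\ell$ is at most

$$C_1^T(2^\ell\Lambda)^{-\eta T/12},$$

where $C_1$ does not depend on $\Lambda$. Choose $\Lambda$ so large that the sum over $\ell$ is at most $\exp(-T)$.

**Step 3: the case $\ell=0$ and $n<n_0$.** Now $n$ and $L$ are bounded, so the sum in (3) is at most a constant $C_2$. There are $\tau^{O(1)}$ supports, since $d\le\tau$. For a fixed $a$ with some $a_j\neq0$, $j\ge3$, the variable $\langle a,W\rangle$ has atoms at most $1/K$.

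Suppose $k\le C_2$. Then $N=O(\tau)$ by (2). By (5), the line $\mathbb Ra$ is determined by $e_0$, one of at most $C_2$ subspaces, and at most $n_0$ tied pairs. There are $\tau^{O(1)}$ such choices. Condition on the at most $2n_0+1$ environments involved. The values of $\langle a,W^e\rangle$ in the other environments must number at most $N-T$. By Lemma 3, this has probability at most $\exp(-\kappa\tau)$.

Suppose $k>C_2$. Then (3) forces every $F$ to be a line. Choose $e_0$ and another environment $e_1$ in its cell, and condition on $W^{e_0}$. For each of the at most $C_2$ lines, $e_1$ ties with $e_0$ with probability at most $1/k$. Independently, the other $N-2$ environments give at most $N-T$ values with probability at most $\exp(-\kappa\tau)$. There are at most $N^2$ pairs $(e_0,e_1)$, and $N^2/k\le64\tau^2$ by (2).

In either case, Step 3 contributes at most $\tau^{O(1)}\exp(-\kappa\tau)$.

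Adding Step 2 and $\Pr(t^*<T)$, the failure probability is at most $\exp(-\kappa'\tau)$ for a constant $\kappa'>0$. This is at most $\epsilon$ when $C$ is large enough. ∎

### A.4 Proof of Theorem 2

All the hard instances have $q=0$, $c=d$ and orthogonal $S$, with independent standard Gaussian features and noise. Assumption 1 is then empty, and the law of an environment is determined by $Z^e=SW^e$.

**A random instance.** Let $S=\operatorname{diag}(1,O)$, with $O$ a uniformly random orthogonal matrix. Let $A_2$ consist of $k$ independent standard Gaussians, and let each $A_j$ with $j\ge3$ consist of $H>\alpha k$ further ones. Draw the reference as an additional environment.

Outside an event of probability at most $d(N+1)^2/H$, no element of any $A_j$ with $j\ge3$ is drawn twice. Condition on this, and on the partition $\Pi$ of the $N+1$ environments by their value of $w_2$. We reveal $\Pi$ to the learner, and it determines all the distances. Let $t$ be its number of ties, so that $\mathbb Et=\tau(N+1,k)$.

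Discard the constant first coordinate of $Z^e$, and let $u\in\mathbb R^{d-1}$ be the first column of $O$. Given $u$, the data in cell $i$ are $g_iu+G^e$. Here $g_i\sim N(0,1)$ and $G^e\sim N(0,I-uu^\top)$ are all independent.

An orthogonal change of variables within a cell of size $n_i$ produces independent vectors of two kinds:

- $n_i-1$ contrasts, each with law $N(0,I-uu^\top)$;
- one normalized sum, with law $N(0,I+(n_i-1)uu^\top)$.

Let $\mathsf P$ be the joint law of $u$ and these vectors. Let $\mathsf Q$ be the law in which the normalized sums are replaced by independent standard Gaussian vectors. Then

$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\tfrac12\sum_i(n_i-1-\log n_i)\le t/2 .$$

Suppose $t\le d-3$. By rotation invariance, given the $t$ contrasts, $u$ is uniform on the unit sphere of their orthogonal complement $E$. This space has dimension $h=d-1-t\ge2$. Under $\mathsf Q$, the same is true given all the data.

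Let $v$ consist of the last $d-1$ coefficients of the learner's output. If the output is nonlinear, use its $L^2$ projection onto linear functions. For $\theta\in(0,1)$, an error of at most $\theta|w_2^{ref}|$ implies the event $\mathcal A=\{\operatorname{dist}(u,\mathbb Rv)\le\theta\}$.

Projecting $v$ onto $E$ cannot increase this distance. The squared distance from a uniform unit vector of $E$ to a line in $E$ has law $\mathrm{Beta}(\frac{h-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{h-1}2,1)$. Thus $\mathsf Q(\mathcal A)\le\theta^{h-1}$. The data-processing inequality gives

$$\mathsf P(\mathcal A)\le\frac{t/2+\log2}{(d-2-t)\log(1/\theta)}. \tag{6}$$

**Part (b).** We have $\mathbb Et\le(1-\eta)d+1$. By Fact B, $\Pr(t>(1-\eta/2)d)\le\eta/4$ for large $d$. For the remaining values of $t$, (6) is at most $\eta/4$ when $\theta=\theta(\eta)$ is small. Taking $H$ large makes the average success probability less than $\eta$. Some fixed instance therefore satisfies the claim.

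**Part (a).** Letting $\theta\to0$ in (6) shows that exact recovery has probability zero when $t\le d-3$. Letting $H\to\infty$ gives

$$\Pr(t\ge d-2)\ge1-\epsilon. \tag{7}$$

By Markov's inequality, $\tau(N+1,k)\ge d/4$. Since $\tau(M,k)\le\min(M,M^2/k)$, we obtain

$$N+1\ge\max\big(d/4,\ \sqrt{kd}/2\big). \tag{8}$$

If $N\le k/2$, then $\Pr(t=0)=\prod_{j=1}^N(1-j/k)\ge\exp(-(N+1)^2/k)$. So (7) also gives

$$N+1\ge\min\big(k/2,\ \sqrt{k\log(1/\epsilon)}\big). \tag{9}$$

For a third bound, take $A_2=\{1,\dots,k\}$ and $A_j=\{1,\dots,K\}$ for $j\ge3$, with $w_j^{ref}=1$ for $j\ge2$. Compare $S=I$ with the matrix that swaps coordinates 2 and 3.

With probability $(k/K)^N\ge(2\alpha)^{-N}$, every $w_3^e$ is at most $k$. Given this event, the data and distances have the same law in the two instances, but the targets differ. Hence $\epsilon\ge\frac12(2\alpha)^{-N}$, and so

$$N\ge\frac{\log(1/\epsilon)}{2\log(2\alpha)}. \tag{10}$$

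In particular, $N\ge1$. If $\log(1/\epsilon)\le k/4$, then (9) supplies the term $\sqrt{k\log(1/\epsilon)}$. Otherwise that term is at most $2\log(1/\epsilon)$, and (10) supplies it. Together with (8) and (10), this proves (a).

**Part (c).** Apply the argument for (7) to the reference cell alone. Now $t\sim\mathrm{Bin}(N,1/k)$, and Markov's inequality gives $N/k\ge(1-\epsilon)(d-2)$. ∎

### A.5 Proof of Corollary 1

For $x\ge1$, (2) shows that $N\ge8x+\sqrt{8kx}$ implies $\tau(N,k)\ge x$. The order of $N^*$ then follows from Theorems 1 and 2(a).

The sum in (2) also shows that $\tau(N,k)/N$ is nondecreasing in $N$. Let $N_0=\min\{N:\tau(N,k)\ge d\}$. For each small $\eta$ and all large $d$, Theorems 1 and 2(b) give

$$(1-\eta)(N_0-1)\le N^*\le\lceil(1+\eta)N_0\rceil .$$

The two special cases follow from $N-k\le\tau(N,k)\le N$, and from $\tau(N,k)\sim N^2/(2k)$ when $N\to\infty$ with $N/k\to0$. ∎

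### A.6 Proof of Proposition 1

Let

$$\Omega=\{z:\Phi^*z\in A_1\times A_2\}=S(A_1\times A_2\times\mathbb R^{c-2+q}).$$

Suppose $P$ has degree at most $k$ and does not vanish identically on $\Omega$. For some value of $w_2$, the function $P\circ S$ is a nonzero polynomial in the remaining variables. View it as a polynomial in $V$. By the Schwartz–Zippel lemma, one of its coefficients is nonzero with probability at least $1-k/K$ over $w_3,\dots,w_c$. Since $V$ has a conditional density,

$$\Pr(P(Z^e)\ne0)\ge(1-1/\alpha)/k .$$

As long as such a $P$ vanishes on all the data seen so far, the next environment lowers the dimension of the space of vanishing polynomials with at least this probability. That dimension starts at $\binom{d+k}k$. By the Chernoff bound, with probability at least $1-\epsilon$ every $P\in\mathcal P$ vanishes on $\Omega$.

Each such $P$ vanishes on $Z^1+\ker\Phi^*$, so $\nabla P(Z^1)$ lies in the row space of $\Phi^*$.

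Conversely, let $u_1,u_2$ be the rows of $\Phi^*$. The polynomials $\langle u_1,z\rangle-w_1$ and $\prod_{w\in A_2}(\langle u_2,z\rangle-w)$ belong to $\mathcal P$. Their gradients at $Z^1$ are $u_1$ and a nonzero multiple of $u_2$, so the gradients fill the row space. ∎
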